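# Sparse optimal control of random networks with a singular graphon limit: random selection and logarithmic chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse optimal control of a large network can be approximated in cost by that of a limit graphon system. The limit problem, however, may have many solutions or none, and it then does not reveal what the optimal control of the network looks like. This paper studies that control for $n$-node networks with independent edges drawn from a graphon, assuming that the graphon and the data have discretization error $o(n^{-1/2})$. There are two results. (i) For a graphon of finite rank $q$, under a nondegeneracy condition that is automatic for Erdős–Rényi graphs, the optimal control converges in distribution to the minimizer of an explicit random quadratic functional. With high probability, each singular input switches at most $q+2$ times. The limit is truly random if the limit problem has several solutions and the graphon takes values strictly between $0$ and $1$. (ii) Consider one input and a graphon bounded away from $0$ and $1$, whose nonzero eigenvalues are simple, separated, of order $k^{-\gamma}$, and sufficiently excited by the input. If the limit problem has no solution, the number of switchings is asymptotic in probability to $\log n/((1+\gamma)\log\log n)$. If, in addition, the $L^1$ optimal control of the limit system is almost nowhere zero or saturated, the switching times follow the arcsine law. Two examples are solved in closed form.

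## I. Introduction

Actuators in large networks are costly to keep running. *Sparse optimal control* addresses this by penalizing the $L^0$ norm of the input, that is, the time during which it is active [1], [2]. Under a normality condition, the optimal control takes the values $0,\pm1$, and its number of switchings has a bound proportional to the state dimension [1]. This bound says little about a network with very many nodes.

Graphons describe such networks independently of their size, and were brought into linear control by Gao and Caines [3]. Ikeda and Nagahara [4] formulated sparse optimal control for graphon systems. They proved that the $L^1$ relaxation is exact under a controllability assumption, which forces the graphon operator to be injective. They also proved that a solution of the limit problem, if there is one, is asymptotically optimal for the finite networks. Later studies treat actuator placement [5] and the convergence of values and of subsequences of optimizers for collective dynamics [6].

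Injectivity fails for every Erdős–Rényi graph and every block model. Without it, the limit problem can be *singular*: the minimum principle fixes the sign of an input and nothing else. The limit problem may then have a continuum of solutions, or no solution, although each finite network has one. This paper asks what the sparse optimal control of a typical finite network does in these two cases.

We answer the question for two classes of graphons, with independent edges and a mild condition on the discretization (Assumption 1).

- For finite rank and a nondegeneracy condition (Assumption 2), the edge fluctuations select one solution of the limit problem, and the number of switchings stays bounded (Theorem 1). If there are several solutions and the graphon lies strictly between $0$ and $1$, the selection remains random as $n\to\infty$. No control chosen without seeing the edges then has loss $o(1/n)$.
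- For one input, a separated power-law spectrum, and a limit problem without solution (Assumption 3), we find the exact growth of the number of switchings and, under one more condition, their distribution (Theorem 2). Here a control chosen without seeing the edges has loss at most $n^{-2+o(1)}$.

In these classes, therefore, having many limit solutions costs more than having none.

Several ingredients have precedents. Selection among minimizers by the next term of an expansion is classical [7], as is the corresponding limit law for the values of stochastic programs [8]. Limit laws for solutions are known for finite-dimensional random linear programs [9], [10] and for sample average approximations of Tikhonov-regularized control problems [11]. Fluctuations of uncontrolled dynamics on random graphs are studied in [12]. Our resolvent expansion, a Gaussian term plus a variance correction, has the form found by Füredi and Komlós for the largest eigenvalue [13]. Arcsine laws for sign changes occur in $L^1$ approximation [14], and the last step of our arcsine proof is a potential-theoretic argument of that type. To our knowledge, neither the random limit nor the switching law has been obtained before.

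Section II collects notation and standard facts. Section III states the problems and expands the network cost. Sections IV and V prove the two main results, Section VI gives the examples, and Section VII concludes.

## II. Mathematical preliminaries

The Lebesgue measure of a set $Q$ is $|Q|$. For $u:[0,T]\to\mathbb R^m$, let $\|u\|_0=\sum_j|\{u_j\ne0\}|$ and $\|u\|_p^p=\sum_j\int_0^T|u_j|^p$ for $p=1,2$. We call $u$ *ternary* if its components take values in $\{0,\pm1\}$ a.e. For a bounded scalar or vector function $w$ on $[0,T]$, put
$$\hat w(z)=\int_0^Te^{z(T-t)}w(t)\,dt .$$

The inner product $(\cdot,\cdot)$ of $L^2_{[0,1]}$ is extended *bilinearly* to complex functions. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its integral operator $A$ is self-adjoint, has Hilbert–Schmidt norm at most $1$, and satisfies $0\in\operatorname{spec}A\subset[-1,1]$. We write $R=R(z)=(z-A)^{-1}$, and $E_\mu$ is the orthogonal projection onto $\ker(A-\mu)$.

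The circle $|z|=2$ is $\mathcal C$, and $\|h\|_{\mathcal C}=\max_{\mathcal C}|h|$. The symbol $\oint$ includes the factor $1/(2\pi i)$. Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

We use the following facts.

- **(F1)** A nonzero real function $\sum_kq_k(s)e^{\mu_ks}$, with distinct real $\mu_k$ and polynomials $q_k$ of degree less than $m_k$, has at most $\sum_km_k-1$ real zeros, counted with multiplicity [15, Part V].
- **(F2)** A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, and bounded by $1$ has norm at most $C\sqrt n$ w.h.p. [16, Sec. 4.4].
- **(F3)** Let $\psi$ be a real polynomial of degree $k\ge1$, with maximum norm $\|\psi\|_\infty$ on $[0,T]$. The moduli of its coefficients sum to at most $C^k\|\psi\|_\infty$. If $\psi$ is monic, then $\|\psi\|_\infty\ge(T/4)^k$. For $Q\subset[0,T]$ with $|Q|>0$, the Remez inequality $\|\psi\|_\infty\le\mathsf T_k(2T/|Q|-1)\sup_Q|\psi|$ holds, where $\mathsf T_k$ is the Chebyshev polynomial [17].
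- **(F4)** Among probability measures $\chi$ on $[0,T]$, the integral $\iint\log|t-t'|\,d\chi\,d\chi$ has maximum $\log(T/4)$. It is attained only by the arcsine law $dt/(\pi\sqrt{t(T-t)})$ [18].

## III. Sparse optimal control for random networks

### A. Problem formulation

Fix a graphon $W$, functions $x_0,x_f,b_1,\dots,b_m\in L^2_{[0,1]}$, and $T,\lambda>0$. As in [4], the limit system is
$$\dot x=Ax+\sum_{j=1}^mb_ju_j,\qquad x(0)=x_0,\qquad u\in\mathcal U=\{u:|u_j|\le1\text{ for all }j\}.\tag{1}$$
Its state is denoted by $x_u$, and its terminal error by $r_u=x_u(T)-x_f$.

**Problem 1 (limit problem).** Minimize $J_0(u)=\|u\|_0+\lambda\|r_u\|_2^2$ over $\mathcal U$.

Let $J_1(u)=\|u\|_1+\lambda\|r_u\|_2^2$, and let $\mathcal S$ be the set of its minimizers. The map $u\mapsto r_u$ is weak-to-norm continuous on $\mathcal U$, so $\mathcal S$ is nonempty, convex, and weakly compact. With $\theta_{j,u}(s)=2\lambda(r_u,e^{As}b_j)$, we have
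$$J_1(v)-J_1(u)=\sum_j\int_0^T\big[|v_j|-|u_j|+\theta_{j,u}(T-t)(v_j-u_j)\big]dt+\lambda\|r_v-r_u\|_2^2 .$$
By convexity, $u\in\mathcal S$ if and only if
$$u_j(t)\in\operatorname*{arg\,min}_{|v|\le1}\{|v|+\theta_{j,u}(T-t)v\}\quad\text{a.e., for all }j;\tag{2}$$
compare [4, Theorem 1]. The identity also shows that $r_u$ and $\theta_{j,u}$ are the same for all $u\in\mathcal S$. We denote them by $r$ and $\theta_j$. Input $j$ is *singular* if $\theta_j\equiv1$ or $\theta_j\equiv-1$, and *normal* otherwise.

The next proposition is elementary; see [19] for finite-dimensional results of this kind.

**Proposition 1.**

1. We have $\inf J_0=\min J_1$. The solutions of Problem 1 are the ternary elements of $\mathcal S$.
2. If $j$ is normal, then $u_j$ is the same for all $u\in\mathcal S$, is ternary, and switches only where $|\theta_j(T-t)|=1$. If $j$ is singular, then $\theta_ju_j\le0$ for all $u\in\mathcal S$, $2\lambda(r,E_0b_j)=\theta_j$, and $(r,E_\mu b_j)=0$ for $\mu\ne0$.
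3. Let $A$ have finite rank. Then Problem 1 has a solution. If $u\in\mathcal S$ is not ternary, there are a singular $j$ and a set $Q$ with two properties. First, any finitely many real values $\hat w^{(k)}(\mu)$, $\mu\in\mathbb R$, are realized by a bounded $w$ supported in $Q$. Second, if such a $w$ has $\hat w=0$ on $\operatorname{spec}A$, then $u+\tau we_j\in\mathcal S$ for small $|\tau|$, where $e_j$ is the $j$th unit vector.
4. If $m=1$ and $E_\mu b_1\ne0$ for infinitely many $\mu$, then $\mathcal S$ has one element.

*Proof.* See Appendix A. ∎

Let $P_1,\dots,P_n$ be the uniform partition of $[0,1]$. Let $\Pi$ be the orthogonal projection onto its step functions, and put $\Pi^\perp=I-\Pi$. The random graph has independent Bernoulli entries $a_{ik}=a_{ki}$, $i\le k$, with means $n^2\int_{P_i\times P_k}W$. Loops are allowed.

Let $A^{[n]}$ be the operator of the step graphon of this graph. It acts on step functions as the matrix $[a_{ik}/n]$. The network system is (1) with data $A^{[n]},\Pi b_j,\Pi x_0,\Pi x_f$, and its objects carry the superscript $[n]$.

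**Problem 2 (network problem).** Minimize $J_0^{[n]}(u)$ over $\mathcal U$.

By Proposition 1, a solution exists. Let $\bar u^{[n]}$ be any solution, and define the *loss* of a control $v$ by
$$\mathcal L^{[n]}(v)=J_0^{[n]}(v)-J_0^{[n]}(\bar u^{[n]}).$$

**Assumption 1.** $\eta_n:=\|\Pi^\perp A\|_{\rm op}+\|\Pi^\perp x_0\|_2+\|\Pi^\perp x_f\|_2+\sum_j\|\Pi^\perp b_j\|_2=o(n^{-1/2})$.

This holds if $W$ and the data are Hölder continuous with exponent above $1/2$. It also holds for block models with piecewise Lipschitz data, along those $n$ for which all breakpoints are grid points. Our results remain valid along such subsequences.

### B. Analysis on edge fluctuations

Let $\mathcal X=\operatorname{span}\{x_0,x_f,b_1,\dots,b_m\}$, and put $F_u(z)=e^{zT}x_0+\sum_j\hat u_j(z)b_j-x_f$. Integrating by parts in (1) gives
$$R(z)F_u(z)=R(z)r_u+\hat x_u(z).\tag{3}$$
For $f,g\in\mathcal X$, define the symmetric bilinear form
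$$\Delta^{[n]}(z;f,g)=n\big[(\Pi f,(z-A^{[n]})^{-1}\Pi g)-(f,R(z)g)\big].$$
For entire $h$, Cauchy's formula gives
$$n\big[J_1^{[n]}(u)-J_1(u)\big]=\lambda\oint_{\mathcal C}\Delta^{[n]}(z;F_u,F_u)\,dz,\tag{4}$$
$$n\big[(r_u^{[n]},h(A^{[n]})\Pi b_j)-(r_u,h(A)b_j)\big]=\oint_{\mathcal C}h(z)\Delta^{[n]}(z;F_u,b_j)\,dz.\tag{5}$$

Put $\xi_{ik}=a_{ik}-\mathbb Ea_{ik}$ and $\Xi=A^{[n]}-\Pi A\Pi$. For $f,g\in L^2_{[0,1]}$ with cell averages $f_i,g_k$, set
$$\mathcal G^{[n]}(f,g)=n(f,\Xi g)=\frac1n\sum_{i,k}\xi_{ik}f_ig_k=\sum_{i\le k}c_{ik}\xi_{ik}.$$
Write $(f\odot g)(\alpha,\beta)=f(\alpha)g(\beta)+g(\alpha)f(\beta)$. For real $f,g$ we have $\|f\odot g\|_2^2=2\|f\|_2^2\|g\|_2^2+2(f,g)^2$. This identity and the Cauchy–Schwarz inequality give
$$\tfrac12\|\Pi f\|_2^2\|\Pi g\|_2^2\le\sum_{i\le k}c_{ik}^2\le2\|f\|_2^2\|g\|_2^2,\qquad \max|c_{ik}|\le2\|\Pi g\|_2\max_i\|f\mathbf 1_{P_i}\|_2.\tag{6}$$
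The upper bounds also hold for complex functions, so $\mathbb E|\mathcal G^{[n]}(f,g)|^2\le\|f\|_2^2\|g\|_2^2$.

Let $\sigma=W(1-W)$. The cell averages of $W$ converge to $W$ in $L^1$. By (6) and Lindeberg's theorem, the finite-dimensional distributions of $\mathcal G^{[n]}$ converge to those of a centered Gaussian bilinear form $\mathcal G$ with
$$\mathbb E\,\mathcal G(f,g)\mathcal G(f',g')=\frac12\iint\sigma\,(f\odot g)(f'\odot g').\tag{7}$$
Finally, let $D$ be multiplication by $\int_0^1\sigma(\cdot,\beta)\,d\beta$.

**Lemma 1.** Let Assumption 1 hold. There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which $\|A^{[n]}-A\|_{\rm op}\le Cn^{-1/2}$ and the following holds. For fixed $f,g\in\mathcal X$, large $n$, $n^{-1/4}\le\delta\le1$, and $\operatorname{dist}(z,\operatorname{spec}A)\ge\delta$,
$$\Delta^{[n]}(z;f,g)=\mathcal G^{[n]}(Rf,Rg)+\kappa_n(z)+\varepsilon_n(z).$$
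Here $\kappa_n$ is deterministic, $|\kappa_n(z)|\le C\delta^{-3}$, and $\kappa_n(z)\to z^{-1}(Rf,DRg)$ for fixed $z$. The remainder satisfies $\mathbb E[\mathbf 1_{\mathcal E_n}|\varepsilon_n(z)|]\le Cn^{-1/2}\delta^{-4}$.

*Proof.* See Appendix B. ∎

## IV. Random selection for graphons of finite rank

### A. The selection problem

**Assumption 2.** The operator $A$ has finite rank $q$, and $(E_0r,DE_0b_j)\ne0$ for every singular input $j$.

By Proposition 1, $(E_0r,E_0b_j)=\pm1/(2\lambda)$ for singular $j$. The second condition is therefore automatic when $D$ is a positive multiple of the identity, as it is for a constant graphon with value in $(0,1)$.

In this section $\mathcal G$ is needed only on the finite-dimensional invariant space $\mathcal X+\operatorname{ran}A$. Define
$$\Delta(z;f,g)=\mathcal G(Rf,Rg)+z^{-1}(Rf,DRg),\qquad\Gamma(u)=\lambda\oint_{\mathcal C}\Delta(z;F_u,F_u)\,dz .$$
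Insert (3). The terms containing $Rr_u$ twice are $O(z^{-2})$ at infinity and integrate to zero. For $u\in\mathcal S$, with the costate $p(t)=2\lambda e^{A(T-t)}r$, the remaining terms give
$$\Gamma(u)=\int_0^T\mathcal G(p(t),x_u(t))\,dt+\int_0^T\!\!\int_t^T(p(s),Dx_u(t))\,ds\,dt+\lambda\Big\|D^{1/2}\!\int_0^Tx_u\,dt\Big\|_2^2.\tag{8}$$
Thus $\Gamma$ is weakly continuous on $\mathcal U$ and convex on $\mathcal S$.

**Problem 3 (selection problem).** Minimize $\Gamma(u)$ over $\mathcal S$.

### B. Analysis

Let $u\in\mathcal S$ and let $j$ be singular. From (3) and $R=\sum_\mu E_\mu/(z-\mu)$ we obtain the following description of the poles.

**(P)** The function $z\mapsto\Delta(z;F_u(z),b_j)$ has a pole of order three at $0$, with leading coefficient $(E_0r,DE_0b_j)$. At an eigenvalue $\mu\ne0$, its pole has order at most two, and at most one if $\mu$ is simple.

For the last claim, note that the coefficient of $(z-\mu)^{-2}$ is bilinear in $E_\mu r$ and $E_\mu b_j$. These vectors are orthogonal, so one of them vanishes when $\mu$ is simple.

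**Lemma 2.** Let Assumption 2 hold. For every realization of $\mathcal G$, Problem 3 has exactly one solution $u^\infty$, and $u^\infty$ solves Problem 1.

*Proof.* A minimizer $u$ exists by compactness. Suppose it is not ternary. Take $j$ and $w$ as in Proposition 1(3), with $\hat w=\hat w'=0$ on $\operatorname{spec}A$ and $\hat w''(0)=2$. Then $u+\tau we_j\in\mathcal S$ for small $|\tau|$, and (P) gives
$$\frac{d}{d\tau}\Gamma(u+\tau we_j)\Big|_{\tau=0}=2\lambda\oint_{\mathcal C}\hat w(z)\Delta(z;F_u,b_j)\,dz=2\lambda(E_0r,DE_0b_j)\ne0 .$$
This contradicts minimality, so every minimizer is ternary.

By Proposition 1(2), two elements of $\mathcal S$ never have opposite signs. The midpoint of two distinct ternary elements is therefore not ternary. Uniqueness now follows from convexity. ∎

We can now prove the first main result.

**Theorem 1.** Let Assumptions 1 and 2 hold.

1. The controls $\bar u^{[n]}$ converge in distribution to $u^\infty$ in the $L^1$ norm.
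2. W.h.p., Problem 2 has a unique solution. Each input that is singular for the limit problem switches at most $q+2$ times, and each other input at most $2q$ times.
3. For every solution $\bar u$ of Problem 1, $n\mathcal L^{[n]}(\bar u)$ converges in distribution to $\Gamma(\bar u)-\Gamma(u^\infty)$.
4. Suppose also that $0<W<1$ a.e. and that Problem 1 has more than one solution. Then $u^\infty$ is not almost surely constant, and no deterministic sequence $v_n\in\mathcal U$ satisfies $n\mathcal L^{[n]}(v_n)\to0$ in probability.

*Proof.* By Lemma 1 and the convergence of $\mathcal G^{[n]}$, the forms $\Delta^{[n]}$ on $\mathcal X$ converge in distribution to $\Delta$ in $L^1(\mathcal C)$. By (4) and (5), $\Delta^{[n]}$ determines Problem 2 and its switching functions. Skorokhod's representation theorem thus lets us assume almost sure convergence. Fix a realization for which it holds.

*Statements 1 and 3.* By (4), $\Gamma^{[n]}:=n(J_1^{[n]}-J_1)\to\Gamma$ uniformly on $\mathcal U$. Let $u_n\in\mathcal U$ be any sequence with $J_1^{[n]}(u_n)\le\min J_1^{[n]}+o(1/n)$. Comparison with $u^\infty$ gives
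$$n\big(J_1(u_n)-\min J_1\big)+\Gamma^{[n]}(u_n)\le\Gamma^{[n]}(u^\infty)+o(1).\tag{9}$$
Hence $J_1(u_n)\to\min J_1$, and every weak limit point of $u_n$ solves Problem 3. By Lemma 2, $u_n\to u^\infty$ weakly. The terminal errors converge, so
$$\|u_n\|_2^2\le\|u_n\|_1\to\|u^\infty\|_1=\|u^\infty\|_2^2 .$$
The convergence is therefore strong, which proves statement 1. The first term of (9) now tends to zero. Thus $n(\min J_1^{[n]}-\min J_1)\to\Gamma(u^\infty)$, which proves statement 3.

*Statement 2.* Take $u_n=\bar u^{[n]}$. Let $V$ be the span of the functions $e^{\mu s}$, $\mu\in\operatorname{spec}A$. Let $V'$ be spanned by $V$, by $s$ and $s^2$, and by $se^{\mu s}$ for the multiple eigenvalues $\mu\ne0$. Then $\dim V\le q+1$ and $\dim V'\le q+3$. By (5),
$$\theta_j^{[n]}=\theta_{j,u_n}+\frac{g_n}{n},\qquad g_n(s)\to g(s):=2\lambda\oint_{\mathcal C}e^{zs}\Delta(z;F_{u^\infty},b_j)\,dz,$$
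locally uniformly on $\mathbb C$. In particular, $\theta_j^{[n]}\to\theta_j$ locally uniformly.

If $j$ is normal, then $\theta_j\pm1$ are nonzero elements of $V$. By (F1) and Hurwitz's theorem, each of $\theta_j^{[n]}\pm1$ eventually has at most $q$ zeros in $[0,T]$.

If $j$ is singular, then $\theta_j^{[n]}$ eventually avoids the level $-\theta_j$ on $[0,T]$. For the other level, write
$$n(\theta_j^{[n]}-\theta_j)=y_n+g_n,\qquad y_n\in V .$$
By (P), $g\in V'\setminus V$. Hence $\|y_n+g\|_\infty\ge c$, whatever the size of $y_n$. Every subsequence of $(y_n+g_n)/\|y_n+g\|_\infty$ therefore has a further subsequence converging locally uniformly to a nonzero element of $V'$. By (F1) and Hurwitz's theorem, $\theta_j^{[n]}-\theta_j$ eventually has at most $q+2$ zeros in $[0,T]$.

All inputs of the network are thus normal for large $n$. Proposition 1 gives uniqueness and the bounds.

*Statement 4.* Suppose that $u^\infty$ is almost surely constant. For each $v\in\mathcal S$, the variable $\Gamma(v)-\Gamma(u^\infty)$ is Gaussian and nonnegative, hence deterministic. So all differences of $\Gamma$ on $\mathcal S$ are deterministic.

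Let $v$ be the midpoint of two solutions of Problem 1. Apply Proposition 1(3) to $v$, with $\hat w=\hat w'=0$ at the nonzero eigenvalues, $\hat w(0)=0$, and $\hat w'(0)=1$. The random part of $\Gamma(v+\tau we_j)-\Gamma(v)$ is
$$2\lambda\tau\oint_{\mathcal C}\hat w(z)\,\mathcal G(Rr,Rb_j)\,dz=2\lambda\tau\,\mathcal G(E_0r,E_0b_j).$$
Both arguments on the right are nonzero, and $\sigma>0$ a.e. By (7), the variance is positive, which is a contradiction.

Finally, suppose $n\mathcal L^{[n]}(v_n)\to0$ in probability. Along a subsequence, the convergence is almost sure. The argument following (9) then gives $v_n\to u^\infty$ almost surely, which is impossible for deterministic $v_n$. ∎

## V. Chattering for graphons with power-law spectrum

### A. Setting

We now take $m=1$ and write $b=b_1$.

**Assumption 3.** There are $\gamma>0$ and $c_0\in(0,1/2)$ such that the following hold.

- (A1) $c_0\le W\le1-c_0$.
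- (A2) The nonzero eigenvalues $\mu_1,\mu_2,\dots$ of $A$ are simple, with unit eigenvectors $\phi_k$. For all $j,k\ge1$,
$$|\mu_k|\le k^{-\gamma}/c_0,\qquad|\mu_j-\mu_k|\ge c_0|j^{-\gamma}-k^{-\gamma}|,\qquad|(b,\phi_k)|\ge c_0^k .$$
- (A3) Problem 1 has no solution.

Condition (A2) is a quantitative form of the conditions in [4, Proposition 1], except that $A$ may have a kernel.

By Proposition 1, $\mathcal S=\{u^*\}$, where $u^*$ is not ternary, and the input is singular. Replacing $b$ by $-b$ if necessary, we may assume that $\theta_1\equiv-1$. Then
$$0\le u^*\le1,\qquad Ar=0,\qquad2\lambda(r,b)=-1.\tag{10}$$
Thus (A3) occurs only for special targets: the part of $x_f$ orthogonal to $\ker A$ is reached exactly. Section VI-B exhibits such targets.

Put
$$\ell_n=\frac{\log n}{(1+\gamma)\log\log n},\qquad M=\lceil3\ell_n\rceil,\qquad\delta=(\log n)^{-\gamma-2}.$$
If $K/\ell_n\to a>0$, Stirling's formula gives
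$$C^K=n^{o(1)},\qquad K!=n^{a/(1+\gamma)+o(1)},\qquad M^K=n^{a/(1+\gamma)+o(1)}.\tag{11}$$
We write $X\prec Y$ if, for each $\epsilon>0$, $|X|\le n^\epsilon Y$ w.h.p. When a bound involves a free index or function, one event serves for all choices. Such bounds can therefore be applied to random functions.

Let
$$\Omega=\{z:\operatorname{dist}(\operatorname{Re}z,\operatorname{spec}A)<\delta,\ |\operatorname{Im}z|<\delta\},\qquad\mathbb D_K=\{z:|z|\le3K^{-\gamma}/c_0\}.$$
For large $n$, each $\mu_k$ with $k\le M$ is at distance at least $8\delta$ from the rest of the spectrum. So $\Omega$ consists of squares $\Omega_1,\dots,\Omega_M$ around $\mu_1,\dots,\mu_M$, and a remainder $\Omega_0\subset\mathbb D_M$. On $\mathcal E_n$, the spectrum of $A^{[n]}$ lies in $\Omega$, and each square $\Omega_k$ contains exactly one eigenvalue $\mu_k^{[n]}$, which is simple.

For $h$ holomorphic near $\overline\Omega$, let $h^\flat$ equal $h$ on $\Omega_0$ and the constant $h(\mu_k^{[n]})$ on $\Omega_k$. Then $h^\flat(A^{[n]})=h(A^{[n]})$. Define
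$$|h|_n=\sup_\Omega|h^\flat|,\qquad\nu_u(h)=h(0)+2\lambda(r_u^{[n]},h(A^{[n]})\Pi b).$$
We abbreviate $\nu^*=\nu_{u^*}$ and $\nu=\nu_{\bar u^{[n]}}$. The switching function of the network satisfies $1+\theta^{[n]}(s)=\nu(e^{zs})$.

### B. Analysis

Assumptions 1 and 3 are in force throughout this subsection. We first prepare four lemmas.

**Lemma 3.** Let $1\le K\le M$, and let $z_1,\dots,z_K\in[-1,1]$ satisfy $|z_k-\mu_k|<\delta$.

1. On $\mathbb D_K$, $\prod_{k\le K}|z-z_k|\le C^KK!^{-\gamma}$.
2. If $h$ is a polynomial of degree less than $K$, then $\max_{\mathbb D_K}|h|+K!^{-\gamma}\|h\|_{\mathcal C}\le C^K\max_k|h(z_k)|$.
3. If this $h$ interpolates $\hat w$ at the $z_k$, where $\|w\|_\infty\le2$, then $|\hat w-h|\le C^KK!^{-1-\gamma}$ on $\mathbb D_K$.

*Proof.* See Appendix C. ∎

**Lemma 4.** Let $\beta_k^{[n]}$ be the norm of the projection of $\Pi b$ onto the eigenspace of $\mu_k^{[n]}$. For all $k\le M$ and all $h$ holomorphic near $\overline\Omega$,
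$$(\Pi b,h(A^{[n]})\Pi b)-(b,h(A)b)\prec n^{-1}\sup_\Omega|h|,\tag{12}$$
$$1/\beta_k^{[n]}\prec1,\qquad\mu_k^{[n]}-\mu_k\prec n^{-1},\qquad\nu^*(h)\prec n^{-1}|h|_n.\tag{13}$$

*Proof.* The contour $\partial\Omega$ has bounded length and stays at distance at least $\delta$ from $\operatorname{spec}A$. Lemma 1 and Markov's inequality give $\int_{\partial\Omega}|\Delta^{[n]}(z;f,g)|\,|dz|\prec1$ for $f,g$ in a basis of $\mathcal X$. Cauchy's formula gives (12).

Take $h=\mathbf 1_{\Omega_k}$ and $h=(z-\mu_k)\mathbf 1_{\Omega_k}$ in (12). This yields
$$(\beta_k^{[n]})^2-(b,\phi_k)^2\prec n^{-1},\qquad(\mu_k^{[n]}-\mu_k)(\beta_k^{[n]})^2\prec n^{-1}.$$
Since $|(b,\phi_k)|\ge c_0^M=n^{-o(1)}$, the first two bounds in (13) follow.

By (10), $2\lambda(r,h(A)b)=-h(0)$. Formula (5), with the contour $\partial\Omega$, becomes
$$n\nu^*(h)=2\lambda\oint_{\partial\Omega}h(z)\Delta^{[n]}(z;F_{u^*},b)\,dz.\tag{14}$$
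Applying this to $h^\flat$ proves the last bound. ∎

By Cauchy's estimate, (13) implies for entire $h$ that
$$h(\mu_k^{[n]})-h(\mu_k)\prec n^{-1}\|h\|_{\mathcal C}.\tag{15}$$

**Lemma 5.** Let $w=\bar u^{[n]}-u^*$. Then
$$|\hat w|_n\prec n^{-1},\qquad\nu(h)\prec n^{-1}|h|_n,\qquad\|\hat w\|_{\mathcal C}\prec n^{-1/(1+\gamma)}.\tag{16}$$
For fixed $\epsilon\in(0,1)$ and all polynomials $\psi$ of degree at most $(1-\epsilon)\ell_n$,
$$\int_0^T\psi w\,dt\prec n^{-\epsilon}\|\psi\|_\infty.\tag{17}$$

*Proof.* For any $u\in\mathcal U$, with $w=u-u^*$, we have
$$J_1^{[n]}(u)-J_1^{[n]}(u^*)\ge\nu^*(\hat w)+\lambda y^2,\qquad y:=\|\hat w(A^{[n]})\Pi b\|_2,\tag{18}$$
with equality if $u\ge0$. For $u=\bar u^{[n]}$, the left side is nonpositive. Hence $y^2\prec n^{-1}|\hat w|_n$.

By (13), $|\hat w(\mu_k^{[n]})|\le y/\beta_k^{[n]}\prec y$. Lemma 3, with the $M$ nodes $\mu_k^{[n]}$, then gives
$$|\hat w|_n+\max_{\mathbb D_M}|\hat w|\prec y+n^{-3}.$$
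Thus $y^2\prec n^{-1}(y+n^{-3})$, and so $y\prec n^{-1}$. This proves the first bound in (16). The second follows from
$$\nu(h)=\nu^*(h)+2\lambda(\hat w(A^{[n]})\Pi b,h(A^{[n]})\Pi b).\tag{19}$$

Cauchy's estimate on $\mathbb D_M$ gives, for $k\le M$,
$$\int_0^T(T-t)^kw\,dt=\hat w^{(k)}(0)\prec n^{-1}k!\,M^{\gamma k}.$$
Together with (11) and (F3), this proves (17). To bound $\|\hat w\|_{\mathcal C}$, use this estimate for the Taylor coefficients with $k\le\ell_n$, and use $|\hat w^{(k)}(0)|\le2T^{k+1}$ for the others. By (11), both parts of the series are $\prec n^{-1/(1+\gamma)}$. ∎

The next lemma supplies a lower bound on $\nu$. It shows that the control cannot cancel the edge fluctuations at orders above $\ell_n$.

**Lemma 6.** Fix $0<\epsilon<1/(1+2\gamma)$, and put $K=\lceil(1+\epsilon)\ell_n\rceil$. Let $h$ be the orthonormal polynomial of degree $K$ for the inner product $(h_1(A)b,h_2(A)b)$. Then $\|h\|_{\mathcal C}\prec K!^\gamma$, and $|\nu(h)|\ge1/n$ w.h.p.

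*Proof.* Let $\tilde h$ equal $h$ on $\Omega_0$ and the constant $h(\mu_k)$ on $\Omega_k$. This function is deterministic, and $\tilde h(A)=h(A)$. Since $\|h(A)b\|_2=1$, we have $|h(\mu_k)|\le c_0^{-k}$. Lemma 3, with the nodes $\mu_1,\dots,\mu_{K+1}$, gives
$$\sup_\Omega|\tilde h|\prec1,\qquad\|h\|_{\mathcal C}\prec K!^\gamma\prec n^{1-\epsilon}.$$
The last bound uses (11) and the restriction on $\epsilon$.

*Step 1: $\nu(h)-\nu^*(\tilde h)\prec n^{-1-\epsilon}$.* By (15), $|h-\tilde h|_n\prec n^{-\epsilon}$. Hence $\nu(h)-\nu(\tilde h)\prec n^{-1-\epsilon}$ by (16). By (19),
$$\nu(\tilde h)-\nu^*(\tilde h)=2\lambda(\Pi b,(\hat w^\flat\tilde h)(A^{[n]})\Pi b).$$
By (12) and (16), the last inner product equals $(\hat w^\flat(A)b,h(A)b)$ up to an error $\prec n^{-2}$. By (15) and (16), replacing $\hat w^\flat$ with $\hat w$ adds an error $\prec n^{-1-1/(1+\gamma)}$.

Let $h_0$ be the polynomial of degree less than $K$ that interpolates $\hat w$ at $\mu_1,\dots,\mu_K$. The rest of $\operatorname{spec}A$ lies in $\mathbb D_K$. Orthogonality and Lemma 3 give
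$$|(\hat w(A)b,h(A)b)|\le\|(\hat w-h_0)(A)b\|_2\le C^KK!^{-1-\gamma}\prec n^{-1-\epsilon}.$$
This completes Step 1.

*Step 2: the leading random term.* Put
$$v=\oint_{\partial\Omega}\tilde h(z)z^{-1}R(z)b\,dz .$$
This vector is real and deterministic. It satisfies $\|v\|_2\prec1$ and $Av=h(A)b-h(0)b$. By (3) and (10), $RF_{u^*}=r/z+\hat x_{u^*}$. Inserting Lemma 1 into (14) gives
$$\frac{n\nu^*(\tilde h)}{2\lambda}=d_n+\mathcal G^{[n]}(r,v)+\int_0^T\mathcal G^{[n]}\big(x_{u^*}(t),e^{A(T-t)}h(A)b\big)dt+o(1)\tag{20}$$
in probability, where $d_n$ is deterministic. The integral has a bounded second moment by (6).

*Step 3: anti-concentration.* We claim that $\|\Pi v\|_2\to\infty$. As the degree varies, the vectors $h(A)b$ form an orthonormal sequence, so they tend weakly to zero. In particular, $h(0)\|E_0b\|_2^2=(h(A)b,E_0b)\to0$, where $E_0b\ne0$ by (10). Also $\|A\Pi^\perp v\|_2\le\eta_n\|v\|_2\to0$. Hence $A\Pi v$ tends weakly to zero, while its norm tends to one. Since $A$ is compact, $\Pi v$ has no bounded subsequence. This proves the claim.

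By (A1) and (6), the standard deviation $s_n$ of $\mathcal G^{[n]}(r,v)$ is at least $c\|\Pi v\|_2$, and its largest coefficient is $o(s_n)$. So $s_n\to\infty$, and $\mathcal G^{[n]}(r,v)/s_n$ is asymptotically standard normal. Whatever $d_n$ is, the probability that (20) lies in a fixed bounded set tends to zero. Step 1 completes the proof. ∎

We now come to the second main result.

**Theorem 2.** Let $m=1$, and let Assumptions 1 and 3 hold.

1. W.h.p., Problem 2 has a unique solution. Its number of switchings $N^{[n]}$ satisfies
$$N^{[n]}\,\frac{\log\log n}{\log n}\to\frac1{1+\gamma}\quad\text{in probability}.$$
2. If $0<|u^*|<1$ a.e., the empirical distribution of the switching times converges weakly, in probability, to the arcsine law on $[0,T]$.
3. There are deterministic ternary controls $v_n$ with at most $\lceil\ell_n\rceil$ switchings such that, for each $\epsilon>0$, $\mathcal L^{[n]}(v_n)\le n^{-2+\epsilon}$ w.h.p.

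*Proof. Statement 1, upper bound.* Take $\epsilon,K,h$ as in Lemma 6, and let $N=\lceil(1+2\epsilon)\ell_n\rceil\le M$. For $0\le j\le N$, put
$$\omega_j(z)=\prod_{k\le j}(z-\mu_k^{[n]}),\qquad\Theta_j(s)=\nu(\omega_j(z)e^{zs}).$$
Then $\Theta_0=1+\theta^{[n]}$ and $\Theta_{j+1}=\Theta_j'-\mu_{j+1}^{[n]}\Theta_j$. The polynomial $\omega_N$ vanishes at $\mu_1^{[n]},\dots,\mu_N^{[n]}$, and the components of $\Omega$ other than $\Omega_1,\dots,\Omega_N$ lie in $\mathbb D_N$. By (16) and Lemma 3,
$$\|\Theta_N\|_\infty\prec n^{-1}N!^{-\gamma}.$$

Consider the event that $\Theta_0$ has at least $N$ distinct zeros in $[0,T]$. By Rolle's theorem, each $\Theta_j$ with $j<N$ then has a zero there. Integrating from that zero gives $\|\Theta_j\|_\infty\le Te^T\|\Theta_{j+1}\|_\infty$. On this event, therefore,
$$\nu(\omega_j)=\Theta_j(0)\prec n^{-1}N!^{-\gamma}\qquad(j\le N).$$
Newton's formula gives $h=\sum_{j\le K}\alpha_j\omega_j$, where $|\alpha_j|=|\oint_{\mathcal C}h/\omega_{j+1}\,dz|\le2\|h\|_{\mathcal C}$. So on the same event,
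$$\nu(h)\prec n^{-1}(K!/N!)^\gamma=n^{-1-\gamma\epsilon/(1+\gamma)+o(1)}.$$
By Lemma 6, the probability of the event tends to zero.

Also $\|\Theta_0\|_\infty\prec n^{-1}$, so $\theta^{[n]}<1$ on $[0,T]$ w.h.p. By (2), w.h.p. the solution is unique, takes only the values $0$ and $1$, and has $N^{[n]}<N$.

*Statement 1, lower bound.* Let $w=\bar u^{[n]}-u^*$ and $\zeta=\min(u^*,1-u^*)$. Since $u^*$ is not ternary, we can choose $\tau>0$ and $0<l<|\{\zeta\ge\tau\}|$. For a polynomial $\psi$ of degree $k$, (F3) gives $|\psi|\ge\|\psi\|_\infty/\mathsf T_k(2T/l-1)$ outside a set of measure at most $l$. Since $\mathsf T_k(x)\le(x+\sqrt{x^2-1})^k$ for $x\ge1$, there are $\varrho>1$ and $c_\varrho>0$ with
$$\int_0^T|\psi|\zeta\,dt\ge c_\varrho\,\varrho^{-k}\|\psi\|_\infty.\tag{21}$$
If $\zeta>0$ a.e., then $l$ can be taken arbitrarily close to $T$, and (21) holds for every $\varrho>1$.

Let $t_i$ be the switching times. Choose the sign of $\psi=\pm\prod_i(t-t_i)$ so that $\psi\ge0$ where $\bar u^{[n]}=1$. Then $\psi w\ge|\psi|\zeta$ a.e. If $N^{[n]}\le(1-\epsilon)\ell_n$, then (21) gives $\int\psi w\ge n^{-o(1)}\|\psi\|_\infty$. By (17), this event has probability tending to zero. As $\epsilon$ is arbitrary, statement 1 follows.

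*Statement 2.* Every subsequence has a further subsequence along which, almost surely, the following hold: the control is eventually $\{0,1\}$-valued, $N^{[n]}/\ell_n\to1$, and for each rational $\epsilon$ the integral in (17) is eventually at most $n^{-\epsilon/2}\|\psi\|_\infty$. Fix such a realization, and write $N=N^{[n]}$. It suffices to show that every weak limit point $\chi$ of the empirical distributions is the arcsine law.

Suppose that $\chi$ is not. By (F4), some $t_0\in\operatorname{supp}\chi$ has $\int\log|t_0-t'|\,d\chi(t')<\log(T/4)$. By monotone convergence and continuity, there are $L,a>0$ and a bounded open interval $Q\ni t_0$ such that
$$\int\max\{\log|t-t'|,-L\}\,d\chi(t')\le\log(T/4)-3a\qquad(t\in Q).$$
Take a rational $0<\epsilon<\chi(Q)/2$. From the polynomial $\psi$ above, delete an even number $k\sim2\epsilon N$ of factors whose zeros lie in $Q$. Call the result $\psi_1$. Outside $Q$, we still have $\psi_1w\ge|\psi_1|\zeta$. Uniformly on $Q$,
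$$\log|\psi_1|\le N\big(\log(T/4)-3a+o(1)\big)+kL .$$
By (F3), $\log\|\psi_1\|_\infty\ge(N-k)\log(T/4)$. If $\epsilon$ is small enough, it follows that $|\psi_1|\le e^{-aN}\|\psi_1\|_\infty$ on $Q$ for large $n$. Using (21) with $\varrho=e^{a/2}$, we obtain
$$\int_0^T\psi_1w\,dt\ge\big(c_\varrho e^{-aN/2}-2Te^{-aN}\big)\|\psi_1\|_\infty=n^{-o(1)}\|\psi_1\|_\infty .$$
Since $\deg\psi_1\le(1-\epsilon)\ell_n$ eventually, this contradicts the bound $n^{-\epsilon/2}\|\psi_1\|_\infty$.

*Statement 3.* We use the classical construction for the Markov moment problem [20]. Let $K=\lceil\ell_n\rceil$, and consider the compact convex set
$$\{(\hat v(\mu_1),\dots,\hat v(\mu_{K+1})):0\le v\le1\}.$$
Among its points whose first $K$ coordinates agree with those of $u^*$, maximize the last coordinate. The resulting point lies on a supporting hyperplane. A control $v_n$ attaining it is therefore the indicator of the set where a nonzero combination of $K+1$ exponentials is positive. By (F1), $v_n$ has at most $K$ switchings.

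For $w=v_n-u^*$, we have $\hat w(\mu_k)=0$ for $k\le K$. Lemma 3, (11), and (15) give $|\hat w|_n\prec n^{-1}$. The equality case of (18) then gives
$$J_0^{[n]}(v_n)-J_1^{[n]}(u^*)\prec n^{-2}.$$
For $u=\bar u^{[n]}$, the relations (18), (13), and (16) give
$$0\le J_1^{[n]}(u^*)-J_0^{[n]}(\bar u^{[n]})\prec n^{-2}.$$
Adding the two bounds proves statement 3. ∎

## VI. Example

### A. Example 1

Let $W\equiv\rho\in(0,1)$, so that the network is an Erdős–Rényi graph and $\sigma=\rho(1-\rho)$. For $0<\tau<T$, take
$$b(\alpha)=\sqrt2\sin2\pi\alpha,\qquad x_0=0,\qquad x_f=\Big(\tau+\frac1{2\lambda}\Big)b .$$
As in [4, Example 2], the input vector lies in $\ker A$. Here $\mathcal S=\{0\le u\le1:\int u=\tau\}$, so the indicator of *any* set of measure $\tau$ solves Problem 1. The same nonuniqueness holds on the open set of targets with $0<(x_f,b)-1/(2\lambda)<T$.

We have $p=-b$, $D=\sigma I$, and $\mathcal G(b,b)=\sqrt{2\sigma}\,Z$ with $Z$ standard normal. With $m_k=\int_0^T(T-t)^ku\,dt$, formula (8) reads
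$$\Gamma(u)=-\sqrt{2\sigma}\,Z\,m_1-\frac\sigma2m_2+\lambda\sigma m_1^2 .$$
For $0\le a\le\tau$, let $u_a$ be $0$ on $(a,a+T-\tau)$ and $1$ elsewhere. Its moment $m_1=\tau^2/2+a(T-\tau)$ runs through all values attained on $\mathcal S$. It maximizes $m_2$ for that value of $m_1$, because it is the indicator of the set where a convex quadratic is positive. Since $dm_2/da=(T-\tau)(T+\tau-2a)$, minimizing over $a$ gives $u^\infty=u_a$, where $a$ is the projection onto $[0,\tau]$ of
$$\frac{(T+\tau)/2-\lambda\tau^2+\sqrt{2/\sigma}\,Z}{1+2\lambda(T-\tau)} .$$

In the limit, the actuator thus rests during a single interval, which starts at a clipped Gaussian time. For $\rho=1/2$, $T=2$, and $\tau=\lambda=1$, it rests at the beginning, in the interior, or at the end of the horizon with probabilities of about $0.43$, $0.38$, and $0.19$.

### B. Example 2

Let $b(\alpha)=\alpha^2$, $x_0=0$, and
$$W(\alpha,\beta)=\frac12+\sum_{k\ge1}\frac{2\cos(2\pi k\alpha)\cos(2\pi k\beta)}{\pi^2k^2}.$$
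The series equals $B(\alpha+\beta)+B(\alpha-\beta)$, where $B$ is the $1$-periodic extension of $x^2-x+1/6$ from $[0,1]$. Hence $W$ is Lipschitz and $1/3\le W\le5/6$.

The nonzero eigenvalues are $1/2$ and $1/(\pi k)^2$. The corresponding coefficients of $b$ are $1/3$ and $1/(\sqrt2\pi^2k^2)$. Moreover, $E_0b=\alpha-1/2$ and $\|E_0b\|_2^2=1/12$.

Take any measurable $u^*:[0,T]\to(0,1)$, and set $x_f=x_{u^*}(T)+(6/\lambda)E_0b$. Then $\theta_{1,u^*}\equiv-1$. By (2) and Proposition 1, $\mathcal S=\{u^*\}$ and Problem 1 has no solution. The target is Lipschitz, so Assumptions 1 and 3 hold with $\gamma=2$.

By Theorem 2, the optimal control of the network has $(1/3+o(1))\log n/\log\log n$ switchings in probability, and they follow the arcsine law. Neither conclusion depends on $u^*$ or $\lambda$, and the leading count does not depend on $T$.

## VII. Conclusion

This paper has described the sparse optimal controls of random networks for two classes of graphons whose limit problem can be singular. For finite rank, the edge fluctuations select a limit solution with a bounded number of switchings, and the choice can remain random. For one input and a separated power-law spectrum, the absence of a limit solution appears as slow chattering, with a rate fixed by the spectral exponent. The analysis does not cover several inputs in infinite rank, clustered spectra, or the failure of the nondegeneracy condition in Assumption 2. These cases, and randomly sampled node positions, are left open.

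## Appendix A. Proof of Proposition 1

1. We have $J_1\le J_0$, with equality exactly for ternary controls. On each cell of a partition of $[0,T]$, replace $u_j$ by a pulse $+1$ of length $\int u_j^+$ and a pulse $-1$ of length $\int u_j^-$. This preserves $\|u\|_1$, and the new controls converge weakly to $u$ as the mesh tends to zero. Hence $\inf J_0=\min J_1$, and the claim follows.

2. If $j$ is normal, the entire functions $\theta_j\pm1$ have finitely many zeros in $[0,T]$, and (2) determines $u_j$. If $j$ is singular, (2) gives the sign of $u_j$. The remaining claims follow from $\theta_j(s)=2\lambda\sum_\mu(r,E_\mu b_j)e^{\mu s}$, since a finite signed measure on $[-1,1]$ is determined by its moments.

3. Choose a singular $j$, a number $\epsilon>0$, and a set $Q$ of positive measure on which $\epsilon\le|u_j|\le1-\epsilon$. By (F1), the functions $(T-t)^ke^{\mu(T-t)}$ are linearly independent on $Q$. This gives the first property. If $\hat w=0$ on $\operatorname{spec}A$, adding $\tau we_j$ leaves $r_u$ unchanged. For small $|\tau|$ it also preserves (2), which gives the second property. Consequently every extreme point of $\mathcal S$ is ternary, and one exists by the Krein–Milman theorem.

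4. If $w$ is the difference of two elements of $\mathcal S$, then $\hat w(A)b_1=0$. The entire function $\hat w$ thus has infinitely many zeros in $[-1,1]$. Hence $\hat w=0$ and $w=0$. ∎

## Appendix B. Proof of Lemma 1

Let $\mathcal E_n=\{\|\Xi\|_{\rm op}\le Cn^{-1/2}\}$, which holds w.h.p. by (F2). Put $\bar A=\Pi A\Pi$ and $\bar R=(z-\bar A)^{-1}$. We have $\|A-\bar A\|_{\rm op}\le2\eta_n$. For large $n$, on $\mathcal E_n$, the resolvents of $A$, $\bar A$, and $A^{[n]}$ at $z$ thus have norm at most $2/\delta$. Also $|z|\ge\delta$.

*Discretization.* Let $y=Rf$ and $y'=Rg$. From $zy=f+Ay$ we get $\|\Pi^\perp y\|_2\le C\eta_n\delta^{-2}$. From $(z-\bar A)\Pi y=\Pi f+\Pi A\Pi^\perp y$ and $\|A\Pi^\perp\|_{\rm op}\le\eta_n$ we get
$$\|\bar R\Pi f-\Pi y\|_2\le C\eta_n^2\delta^{-3}.\tag{22}$$
The same bounds hold for $g$ and $y'$. Since $(\Pi f,\Pi y')=(f,y')-(\Pi^\perp f,\Pi^\perp y')$, the deterministic quantity
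$$\kappa_n^0=n\big[(\Pi f,\bar R\Pi g)-(f,Rg)\big]$$
satisfies $|\kappa_n^0|\le Cn\eta_n^2\delta^{-3}$.

*Expansion.* Expand the resolvent of $\bar A+\Xi$ to second order, and use (22) and $\Xi=\Pi\Xi\Pi$. On $\mathcal E_n$,
$$\Delta^{[n]}(z;f,g)=\kappa_n^0+\mathcal G^{[n]}(y,y')+n(\Xi y,\bar R\,\Xi y')+O(n^{-1/2}\delta^{-4}).$$
Now write $\bar R=z^{-1}(I+\bar R\bar A)$. Expanding in eigenvectors of $A$ and using (6), we find
$$\mathbb E\|\bar A\,\Xi y'\|_2^2\le\mathbb E\|A\,\Xi y'\|_2^2\le n^{-2}\|A\|_{\rm HS}^2\|y'\|_2^2 .$$
The term $nz^{-1}(\Xi y,\bar R\bar A\,\Xi y')$ therefore has expected modulus at most $Cn^{-1/2}\delta^{-4}$ on $\mathcal E_n$.

*The quadratic term.* It remains to treat $n(\Xi y,\Xi y')$. Its mean is $(\Pi y,D_n\Pi y')$, where $D_n$ multiplies by $n^{-1}\sum_i\mathbb E\xi_{ik}^2$ on $P_k$. These operators are uniformly bounded and converge strongly to $D$.

For the variance, we may take $y,y'$ real. The linear map $S_y:(\xi_{ik})_{i\le k}\mapsto\Xi y$ has norm at most $\sqrt2\|y\|_2/n$ and rank at most $n$. The quadratic form $n(\Xi y,\Xi y')$ thus has a matrix $nS_y^*S_{y'}$ of Hilbert–Schmidt norm at most $2n^{-1/2}\|y\|_2\|y'\|_2$. For independent centered variables bounded by $1$, the variance of a quadratic form is at most twice the square of this norm. The standard deviation is therefore at most $Cn^{-1/2}\delta^{-2}$.

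The lemma follows with $\kappa_n=\kappa_n^0+z^{-1}(\Pi y,D_n\Pi y')$. ∎

## Appendix C. Proof of Lemma 3

For $z\in\mathbb D_K$ and $j\le K$, we have $|z-z_j|\le Cj^{-\gamma}$. This proves statement 1. Since $k^\gamma\le C^K$, the same bound holds with any one factor omitted.

For $j,k\le K$, the inequality $1-x^\gamma\ge\min(1,\gamma)(1-x)$ on $[0,1]$ gives
$$|z_k-z_j|\ge\tfrac12|\mu_k-\mu_j|\ge c\,j^{-\gamma}\frac{|j-k|}{K}.$$
We also have $(k-1)!\,(K-k)!\ge2^{1-K}(K-1)!$ and $(K-1)!/K^{K-1}\ge e^{-K}$. Hence
$$\prod_{j\le K,\ j\ne k}|z_k-z_j|\ge C^{-K}K!^{-\gamma}.$$
The Lagrange basis polynomials are therefore bounded by $C^K$ on $\mathbb D_K$ and by $C^KK!^\gamma$ on $\mathcal C$. This proves statement 2.

Finally, $\hat w(z)-h(z)=\hat w[z_1,\dots,z_K,z]\prod_k(z-z_k)$. On a fixed disc containing $\mathbb D_1$, we have $|\hat w^{(K)}|\le CT^K$. The Hermite–Genocchi formula bounds the divided difference by $CT^K/K!$. Statement 3 now follows from statement 1. ∎
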